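# A Short Analysis of the Tree Code in Coded Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the theorem of Amalladinne, Chamberland, and Narayanan on the expected number of erroneous paths that survive tree decoding in coded compressed sensing. The proof conditions on the word spelled by a path. The messages then remain independent, and the generating function in the theorem becomes an explicit product. A second argument removes the sum over patterns altogether. For a code with $n$ sub-blocks, it gives the exact expectation in $O(n^2)$ arithmetic operations, in place of an enumeration of all partitions of an $n$-element set. The two asymptotic theorems of the same authors are then derived from one scalar inequality, with weaker hypotheses in the case of uniform parity allocation. All proofs are self-contained.

**Index Terms.** Unsourced multiple access, coded compressed sensing, tree codes, random linear codes.

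## I. Introduction

In the unsourced multiple access problem of Polyanskiy [1], many devices share one codebook and a receiver must list the messages they send. Coded compressed sensing (CCS), due to Amalladinne, Chamberland, and Narayanan [2], makes this task tractable by cutting each message into short fragments. A sparse recovery algorithm finds the fragments present in each slot. Random parity checks then tell a tree decoder which fragments belong together.

The analysis of this decoder has one difficulty. A check has no power against a candidate whose prefix coincides with that of the user who supplied the check, and such coincidences are correlated across slots. The main theorem of [2] accounts for them exactly. It writes the expected number of erroneous survivors as a sum over patterns [2, Theorem 1], and evaluates the terms in [2, Proposition 17]. The evaluation uses two chain-rule expansions, six families of index sets, and a case analysis. Two further results, [2, Theorems 8 and 9], establish reliability and complexity for large systems.

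This article reproves all three theorems. Its contributions are as follows.

1. The exact formula, including the full distribution of the discriminating checks, is proved by a single conditioning step (Theorem 1).
2. The same expectation is computed by a recursion that involves no patterns (Theorem 2).
3. Both asymptotic theorems are deduced from one inequality (Lemma 3), with no assumption that fragments are distinct. The two lower bounds on the parameters in [2, Theorem 9] are shown to be unnecessary.

### A. Earlier Analyses of Tree Decoding

The conference paper [3] obtains a scalar recursion by treating every erroneous extension as subject to a fresh random check. This is an approximation, which [2] replaces by the exact count. Patterns, their enumeration, and the notion of a discriminating check are due to [2]. That paper also observes, within its chain-rule computation, that the relevant events are nested for one user and independent across users. The proof below gets both facts from the conditioning step and reads off the distribution directly. The analysis of [2] is carried over to a modified code in [4].

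The closest later work is that of Andreev, Rybin, and Frolov [5, Lemma V.1], [6, Appendix E.2]. For an error-correcting variant of the tree code, they fix a candidate word, consider its longest common prefix with a transmitted message, and separate true prefixes from false ones. Both ideas have counterparts here. Their result is an upper bound on the number of surviving words, and it does not give the exact path count. I am not aware of an earlier source for the product formula or for the recursion of Theorem 2.

The complexity tables of [2] presuppose a sparse recovery algorithm that runs in linear time. For completeness, Appendix C supplies one. It is a Bloom filter [7] sent over Hadamard sequences. Zhang and Huang [8] use Bloom filters for multiple access in this way over the OR channel, including the early rejection of absent items.

### B. Organization and Notation

Sections II and III recall the channel and the scheme. Section IV states the finite-length results, Section V treats large systems, and Section VI gives a numerical check. Section VII concludes. The theorems are proved in the appendices, and the entire proof of the main theorem is Appendix A-A.

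We write $[a:b]$ for the integers from $a$ to $b$. Logarithms are binary, and bit arithmetic is over $\mathbb F_2$. If a word $u$ has fragments $u(0),u(1),\dots$, then $u[q]=u(0)\cdots u(q-1)$ is its prefix of $q$ fragments. Empty sums are $0$ and empty products are $1$.

## II. System Model

There are $K$ active users with independent messages $w_1,\dots,w_K$, each uniform on $\{0,1\}^B$. All users apply the same encoder, which produces $N$ real symbols of total energy at most $NE_{\rm s}$. The receiver sees the sum of these signals in white Gaussian noise of variance $\sigma^2$, and outputs at most $K$ messages. The per-user error probability $P_e$ is the probability that a given user's message is missing from the output. By symmetry, this user can be taken to be user 1. All probabilities include the randomness of the code.

## III. Coding Scheme

### A. Encoding Process

A message is cut into $n\ge2$ fragments of lengths $m_0,\dots,m_{n-1}$. Fragment $q$ receives $l_q=J-m_q$ parity bits, where $l_0=0$. The total number of parity bits is $P=nJ-B$. In slot $q$, user $k$ forms the $J$-bit sub-block

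$$v_k(q)=\big(w_k(q),\;w_k[q]\,G_q\big)$$

and sends the corresponding column of a sensing matrix. The binary matrices $G_q$, of size $(m_0+\dots+m_{q-1})\times l_q$, are uniform and independent of each other and of the messages. Put

$$a_q=2^{-m_q},\qquad p_q=2^{-l_q}.$$

For a fixed nonzero row vector $e$, the vector $eG_q$ is a nonempty sum of independent uniform rows, so it is uniform. Hence, for fixed words $u,u'$ of $q$ fragments,

$$\Pr(uG_q=u'G_q)=p_q+(1-p_q)\,\mathbf 1\{u=u'\}.\tag{1}$$

### B. Decoding Process

In slot $q$, sparse recovery seeks the set $\mathcal L_q=\{v_k(q):k\in[1:K]\}$. As in [2], the tree decoder is analyzed on these correct lists. Starting from $\mathcal V_0=\{w_1(0)\}$, it extends each retained word by every list entry whose parity bits agree with it:

$$\mathcal V_q=\big\{u\,w_k(q):\ u\in\mathcal V_{q-1},\ k\in[1:K],\ uG_q=w_k[q]G_q\big\}.\tag{2}$$

The set $\mathcal V_{n-1}$ contains $w_1$, and decoding succeeds if it contains nothing else. Let $p_{\rm tree}$ be the probability of failure. The receiver repeats this procedure for every root, so

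$$P_e\le\Pr(\text{some list is recovered incorrectly})+p_{\rm tree}.\tag{3}$$

Complexity is also measured as in [2]. The quantity $C_{\rm tree}$ counts the parity bits verified in the tree of one root, $C_{\rm cs}$ is the cost of the $n$ sparse recovery problems, and $C=C_{\rm cs}+C_{\rm tree}$.

## IV. Performance Analysis

### A. Tree Code Analysis

A *path* of length $j$ is a sequence of users $(i_0,\dots,i_{j-1})\in[1:K]^j$. It is *rooted* if $i_0=1$. Its *word* is

$$u=w_{i_0}(0)\,w_{i_1}(1)\cdots w_{i_{j-1}}(j-1).$$

The path passes check $q$ if $u[q]G_q=w_{i_q}[q]G_q$, and it *survives* if it passes all checks $q<j$. Let $L_{j-1}$ be the number of surviving rooted paths of length $j$ other than $(1,\dots,1)$. A decoding failure requires such a path of length $n$, so $p_{\rm tree}\le\mathbb E[L_{n-1}]$.

Check $q$ is *discriminating* if $u[q]\ne w_{i_q}[q]$. Let $T$ be the sum of $l_q$ over the discriminating checks of the path.

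The *pattern* $s$ of a path is the partition of $[0:j-1]$ in which two slots share a class when they have the same user. In [2], this partition is recorded as the sequence $s(q)=1+\min\{\ell:i_\ell=i_q\}$. Let $\mathcal P_j$ be the set of partitions of $[0:j-1]$, and let $d(s)$ be the number of classes of $s$. For a class $A=\{q_1<\dots<q_r\}$, define

$$h_{A,0}=1,\qquad h_{A,t}=\prod_{\ell\in[0:q_t-1]\setminus A}a_\ell\quad(1\le t\le r),\qquad h_{A,r+1}=0.$$

The following statement contains Theorem 1 and Proposition 17 of [2].

**Theorem 1.** *For every $j\in[1:n]$,*

$$\mathbb E[L_{j-1}]=\sum_{s\in\mathcal P_j}n(s)\,\Phi_s\!\left(\tfrac12\right)-1,\tag{4}$$

*where $n(s)=(K-1)(K-2)\cdots(K-d(s)+1)$ and $\Phi_s(x)=\mathbb E[x^T]$ for any path with pattern $s$.*

*Moreover, independently for each class $A=\{q_1<\dots<q_r\}$ of $s$, the non-discriminating checks in $A$ are exactly $q_1,\dots,q_t$ with probability $h_{A,t}-h_{A,t+1}$, for $t\in[0:r]$. Consequently,*

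$$\Phi_s(x)=\prod_{A=\{q_1<\dots<q_r\}\in s}\ \sum_{t=0}^{r}\big(h_{A,t}-h_{A,t+1}\big)\,x^{\,l_{q_{t+1}}+\dots+l_{q_r}}.\tag{5}$$

*Proof.* See Appendix A-A. ∎

The number of terms in (4) is the $j$th Bell number. The next result avoids this enumeration, and its proof does not use Theorem 1.

**Theorem 2.** *For $r\in[0:K]$, let $f_0(r)=1$ and*

$$f_{j+1}(r)=r\,a_j^{\,r-1}f_j(r)+(K-r)\,a_j^{\,r}\Big(p_jf_j(r)+(1-p_j)f_j(r+1)\Big),\tag{6}$$

*where the second summand is omitted if $r=K$. Then*

$$\mathbb E[L_{j-1}]=\frac{f_j(0)}{K}-1,\qquad j\in[1:n].$$

*All $n$ expectations can therefore be computed with $O(n^2)$ arithmetic operations.*

*Proof.* See Appendix A-B. ∎

### B. Error Probability and Complexity

Several paths may spell the same word, while the decoder keeps each word once. For large systems it is therefore better to count words. Put $V_j=\mathbb E|\mathcal V_j|$ and $\rho_j=Kp_j$, so that $V_0=1$.

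**Lemma 3.** *If $K\le2^J$, then*

$$V_j\le2+\rho_jV_{j-1},\qquad j\in[1:n-1],\tag{7}$$

*and*

$$p_{\rm tree}\le K2^{-J}+\rho_{n-1}V_{n-2},\qquad \mathbb E[C_{\rm tree}]\le K\sum_{j=1}^{n-1}l_jV_{j-1}.\tag{8}$$

*Proof.* Let $R$ be the number of users $k$ with $w_k(0)=w_1(0)$. Then $\mathbb E[R]=1+(K-1)2^{-J}\le2$ and $\Pr(R>1)\le K2^{-J}$.

Consider the pairs $(u,k)\in\mathcal V_{j-1}\times[1:K]$ tested in (2). A pair with $u=w_k[j]$ produces the prefix $w_k[j+1]$ of one of these $R$ users. Let $Z_j$ count the other pairs that pass. The matrix $G_j$ is independent of the messages and of $\mathcal V_{j-1}$ jointly, so (1) gives $\mathbb E[Z_j]\le\rho_jV_{j-1}$. Since $|\mathcal V_j|\le R+Z_j$, inequality (7) follows.

If $R=1$ and $Z_{n-1}=0$, then $\mathcal V_{n-1}=\{w_1\}$. This gives the bound on $p_{\rm tree}$. Finally, stage $j$ verifies $l_j$ bits for each of at most $K|\mathcal V_{j-1}|$ pairs. ∎

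## V. Asymptotic Analysis

Let $K\to\infty$ with $E_{\rm s}$ and $\sigma^2$ fixed, and let $J=c_1\log K$ for a constant $c_1>1$. The two regimes of [2] are

- **(i)** $B=\alpha\log K$, with $\alpha>c_1$;
- **(ii)** $B=\varrho K$, with $\varrho>0$.

As in [2], lengths and counts specified by such formulas are treated as integers. The sensing matrix and its decoder are those of Lemma 7 in Appendix C. Any other method that recovers all lists with probability $1-o(1)$, using $O(KJ)$ channel uses per slot, may be substituted. Only the cost $C_{\rm cs}$ then changes.

Table I lists the orders to be proved. For $\varrho=1$, they are the orders in [2, Theorems 8 and 9].

**Table I.** Channel uses and complexity.

| | Regime (i) | Regime (ii) |
|---|---|---|
| $N$ | $O(K\log K)$ | $O(K^2)$ |
| $C_{\rm cs}$ | $O(K^{c_1})$ | $O(K^{c_1+1}/\log K)$ |
| $\mathbb E[C_{\rm tree}]$, trailing | $O(K^{\alpha/c_1}\log K)$ | $O(2^{\varrho K/c_1}\log K)$ |
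| $\mathbb E[C]$, trailing | $O(\max\{K^{c_1},K^{\alpha/c_1}\log K\})$ | $O(2^{\varrho K/c_1}\log K)$ |
| $\mathbb E[C_{\rm tree}]$, uniform | $O(K\log K)$ | $O(K^2)$ |
| $\mathbb E[C]$, uniform | $O(K^{c_1})$ | $O(K^{c_1+1}/\log K)$ |

### A. Trailing Parity Bits

**Theorem 4.** *Suppose that all parity bits come after all information bits, and that $P=(n-1+\delta)\log K$ for a constant $\delta>0$. Then $P_e\to0$ in both regimes, with the orders in Table I.*

*Proof.* See Appendix B-A. ∎

**Remark 5.** Counting words is necessary here. Suppose that another user shares user 1's fragment in a non-root slot without parity bits. Visiting that user in that slot alone gives a second surviving path, whose word is still $w_1$. Hence

$$\Pr(L_{n-1}=0)\le(1-2^{-J})^{(K-1)(\lfloor B/J\rfloor-1)},$$

which tends to zero in regime (ii) when $c_1<2$. In this range, the step $\mathbb E[L_{n-1}]\to0$ in the proof of [2, Theorem 8] fails for the path count of Theorem 1. The theorem itself stands, because the lists are sets and the decoder never sees these duplicates.

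### B. Uniformly Distributed Parity Bits

**Theorem 6.** *Suppose that $l_1=\dots=l_{n-1}$. In regime (i), let $n=c_2>1$ and assume*

$$\frac{\alpha-c_1}{c_2-1}<c_1-1.$$

*In regime (ii), let $n=c_2K/\log K$ and assume $\varrho/c_2<c_1-1$. Then $P_e\to0$, with the orders in Table I.*

*Proof.* See Appendix B-B. ∎

Theorem 9 of [2] also requires the left sides of these two conditions to exceed $2$ and $3$, respectively. Those requirements serve to make all fragments distinct with high probability, which Lemma 3 does not need.

## VI. Numerical Results

Figure 6 of [2] evaluates (4) for $K=200$, $n=11$, $J=15$, and

$$(l_1,\dots,l_{10})=(6,8,8,8,8,8,8,8,13,15).$$

At the last stage, that sum has $678{,}570$ patterns. Recursion (6) covers all stages with 66 updates. Its values appear in Table II, and they agree to four decimals with the data for the exact curve in that figure. This comparison is a check only and is not used in any proof.

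**Table II.** Expected number of surviving rooted paths, from (6).

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $1+\mathbb E[L_j]$ | 4.1154 | 4.2234 | 4.3139 | 4.3908 | 4.4570 | 4.5150 | 4.5666 | 4.6132 | 1.1685 | 1.0695 |

## VII. Conclusion

Once the word of a path is fixed, the users are independent, and each matters only through the length of the prefix it shares with that word. This gives the main theorem of [2] in a few lines. Tracking the users who still agree with the word gives a quadratic-time recursion for the same quantity. Parity allocations can therefore be compared by their exact expected path counts, where [2] used an approximation to save computation.

## Appendix A. Performance of the Tree Code

### A. Proof of Theorem 1

Fix a path with pattern $s$ and condition on its word $u$. This fixes the $j$ fragments $w_{i_\ell}(\ell)$ and leaves all other fragments independent and uniform. In particular, the messages remain independent.

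Let $A=\{q_1<\dots<q_r\}$ be a class, and let $k$ be its user. Check $q_t$ is non-discriminating exactly on the event

$$E_t=\{w_k[q_t]=u[q_t]\}.$$

The equality $w_k(\ell)=u(\ell)$ is automatic for $\ell\in A$ and has probability $a_\ell$ otherwise. Thus $\Pr(E_t\mid u)=h_{A,t}$. Since $E_1\supseteq\dots\supseteq E_r$, exactly the first $t$ of these events occur with conditional probability $h_{A,t}-h_{A,t+1}$.

Given $u$, these events depend only on $w_k$, so different classes are conditionally independent. The resulting joint law does not depend on $u$, and is therefore also the unconditional law. This proves the second assertion and (5).

Given the messages, the checks use independent matrices, so by (1) the path survives with probability $2^{-T}$. Its unconditional survival probability is thus $\Phi_s(1/2)$. A rooted path with pattern $s$ is specified by assigning distinct users from $[2:K]$ to the $d(s)-1$ classes that do not contain slot $0$. There are $n(s)$ such assignments. Summing over rooted paths and removing $(1,\dots,1)$, which always survives, gives (4). ∎

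To compare with [2, Proposition 17], group the factors of that formula by class. If the discriminating checks in $A$ are $q_{t+1},\dots,q_r$, the factors of $A$ multiply to

$$\frac{h_{A,1}}{h_{A,0}}\cdots\frac{h_{A,t}}{h_{A,t-1}}\left(1-\frac{h_{A,t+1}}{h_{A,t}}\right)=h_{A,t}-h_{A,t+1}.$$

For any other subset of $A$, one factor is zero. The two distributions are therefore the same.

### B. Proof of Theorem 2

Call a path of length $j$, rooted or not, *$r$-matched* if it survives and its word equals $w_k[j]$ for every $k\in[1:r]$. Let $f_j(r)$ denote the expected number of such paths. The empty path gives $f_0(r)=1$, and symmetry among the $K$ possible first users gives $f_j(0)=K(1+\mathbb E[L_{j-1}])$ for $j\ge1$. It remains to verify (6).

Condition on all fragments and matrices with index less than $j$. This determines the $r$-matched paths of length $j$, and leaves $G_j,w_1(j),\dots,w_K(j)$ independent and uniform. An $r$-matched path of length $j+1$ consists of one of these paths, with word $u$ say, followed by a user $k$ such that

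$$uG_j=w_k[j]G_j\qquad\text{and}\qquad w_i(j)=w_k(j)\ \text{ for all } i\in[1:r].$$

If $k\le r$, the first condition is automatic and the second has probability $a_j^{r-1}$. These $r$ choices of $k$ give the first summand of (6).

If $k>r$, then by (1) the two conditions hold with probability

$$a_j^{\,r}\big(p_j+(1-p_j)\mathbf 1\{w_k[j]=u\}\big).$$

By exchanging users $k$ and $r+1$, the expected number of $r$-matched paths with $w_k[j]=u$ is $f_j(r+1)$. These $K-r$ choices of $k$ give the second summand.

To obtain $f_1(0),\dots,f_n(0)$, only the entries $f_j(r)$ with $r\le n-j$ are needed. This gives the operation count. ∎

## Appendix B. Asymptotic Performance Analysis

In both theorems, $nJ=O(B)$. This is immediate in Theorem 6. In Theorem 4, it follows from $nJ=B+P$, which reads

$$(c_1-1)\,n\log K=B+(\delta-1)\log K.$$

Hence $P=O(B)$ and $n=O(B/\log K)=O(K)$. Lemma 7 now gives $N=O(KB)$ and $C_{\rm cs}=O(K^{c_1}B/\log K)$, which are the first two rows of Table I. It also bounds the first term of (3) by $O(n2^{-J})=O(K^{1-c_1})$.

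It remains to bound $p_{\rm tree}$ and $\mathbb E[C_{\rm tree}]$. The rows for $\mathbb E[C]$ then follow by addition.

### A. Proof of Theorem 4

Put $\rho=K2^{-J}=K^{1-c_1}$, and take $K$ large enough that $\rho\le1/2$. Let $b=\lfloor B/J\rfloor\in[1:n-1]$ be the first slot with parity bits. Thus $l_j=0$ for $j<b$, $l_b=(b+1)J-B$, and $\rho_j=\rho$ for $j>b$. Write $U_j=\rho_1\cdots\rho_j$.

Each word has at most $K$ extensions, so $V_{b-1}\le K^{b-1}=U_{b-1}$. For $j\in[b:n-1]$, we claim that

$$\rho_jV_{j-1}\le4\rho+U_j\qquad\text{and}\qquad V_j\le4+U_j.$$

The first inequality holds at $j=b$. At any $j$ it implies the second, by (7). The second, multiplied by $\rho_{j+1}=\rho$, gives the first at $j+1$. The claim follows by induction.

Since $U_{n-1}=K^{n-1}2^{-P}=K^{-\delta}$, the first bound in (8) gives

$$p_{\rm tree}\le5K^{1-c_1}+K^{-\delta}\to0.$$

For the complexity, note that $KU_{b-1}=K^b\le K^{B/J}$. Because $K\le2^J$, we also have

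$$KU_b=K^{b+1}2^{-l_b}\le K^{b+1-l_b/J}=K^{B/J}.$$

After index $b$, the sequence $U_j$ decreases by a factor of at least two at each step. The second bound in (8) therefore gives

$$\mathbb E[C_{\rm tree}]\le4KP+KJ\,(U_{b-1}+2U_b)\le4KP+3JK^{B/J}.$$

Finally, $K^{B/J}$ equals $K^{\alpha/c_1}$ in regime (i) and $2^{\varrho K/c_1}$ in regime (ii). In both cases it dominates $KP$. ∎

### B. Proof of Theorem 6

Let $l=P/(n-1)$ be the common parity length. In regime (i),

$$l=J-\frac{B-J}{n-1}=\Big(c_1-\frac{\alpha-c_1}{c_2-1}\Big)\log K.$$

In regime (ii), $l\ge P/n=(c_1-\varrho/c_2)\log K$. In either case, the hypothesis gives $\rho_j\le K^{-\varepsilon}$ for a constant $\varepsilon>0$ and all $j\ge1$.

Once $K^{-\varepsilon}\le1/2$, inequality (7) gives $V_j\le4$ for all $j$. Then (8) yields

$$p_{\rm tree}\le K^{1-c_1}+4K^{-\varepsilon}\to0,\qquad \mathbb E[C_{\rm tree}]\le4KP=O(KB).\qquad∎$$

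## Appendix C. Sparse Recovery in Linear Time

Arithmetic operations and table look-ups have unit cost in the following lemma.

**Lemma 7.** *Let $J=c_1\log K$ with $c_1>1$. There is a random sensing matrix with entries $\pm\sqrt{E_{\rm s}}$, fewer than $8KJ$ rows, and $2^J$ columns, together with a decoder that uses $O(2^J)$ operations, such that the following holds. For any $K$ transmitted sub-blocks, not necessarily distinct, the decoder returns their set with probability $1-O(2^{-J})$.*

*Proof.* Let $D$ be the power of two with $2K\le D<4K$. Let $g_1,\dots,g_D\in\{\pm1\}^D$ be the orthogonal columns of the Sylvester–Hadamard matrix. For each $v\in\{0,1\}^J$ and $t\in[1:2J]$, draw an independent uniform *bin* $\pi(v,t)\in[1:D]$. Column $v$ of the sensing matrix consists of $2J$ segments, the $t$th being $\sqrt{E_{\rm s}}\,g_{\pi(v,t)}$.

The receiver correlates each segment with every $g_i$ and divides by $D\sqrt{E_{\rm s}}$. The result is the number of users in bin $i$ of that segment, plus Gaussian noise of variance $\sigma^2/(DE_{\rm s})$. The receiver marks the bin if the result exceeds $1/2$. By the Gaussian tail bound, the marked bins are exactly the occupied ones, except with probability at most

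$$8KJ\exp\!\big(-KE_{\rm s}/(4\sigma^2)\big)=o(2^{-J}).$$

With the fast Hadamard transform, this step costs $O(KJ\log K)=o(2^J)$.

Next, for each $v$, the receiver inspects $\pi(v,1),\pi(v,2),\dots$ and stops at the first unmarked bin. It lists $v$ if all $2J$ bins are marked. It gives up if the total number of inspections exceeds $2KJ+3\cdot2^J$ or if the list exceeds $K$ entries. The cost is thus $O(2^J)$.

Condition on the noise and on the bins of the transmitted sub-blocks, and suppose that the marks are correct. Every transmitted sub-block passes its test, and these tests use at most $2KJ$ inspections.

For any other $v$, the inspected bins are independent, and each is marked with probability at most $K/D\le1/2$. The probability that some such $v$ passes is at most $2^J2^{-2J}=2^{-J}$. The inspection counts of these $v$ are independent, and each is stochastically dominated by a geometric variable with mean $2$ and variance $2$. By Chebyshev's inequality, their sum exceeds $3\cdot2^J$ with probability at most $2\cdot2^{-J}$. Outside these events, the output is correct. ∎
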